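# NEAR-OPTIMAL ORACLE COMPLEXITY FOR NONSMOOTH CONVEX PROGRAMS WITH STRONGLY ACTIVE BOUNDS

Claude

*Autonomous unpublished manuscript*

When a nonsmooth, convex function of $n$ variables is minimized to high accuracy from values and subgradients, the number of oracle calls is in the worst case proportional to $n$. In many programs, however, most variables are held at their bounds by positive Lagrange multipliers. Averaged subgradients are known to identify such bounds eventually, but this does not say how much work can be saved.

Let the feasible set be a known, closed and convex subset of a box, with $\ell_1$-diameter at most $R$, and let the subgradients be bounded by $L$ in the maximum norm. Suppose that, for some multiplier vector, all but $k$ variables have a bound with multiplier at least $\delta\in(0,L]$. We give a deterministic method which knows neither which bounds these are nor $k$ and $\delta$. It finds an $\varepsilon$-optimal solution, and an averaged affine underestimate that verifies it, in
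$$O\big(\min\{n,\;k+(L/\delta)^2\}\,\log^4 n\,\log(LR/\varepsilon)\big)$$
calls. No smoothness, uniqueness, or growth in the other variables is assumed. Computation between calls is not counted. For small $\varepsilon$, the bound is optimal among deterministic methods up to logarithmic factors.

Under the same assumptions, the method finitely identifies a face of dimension $O(k+(L/\delta)^2)$ that contains every optimal solution. In Lagrangean relaxation with bounded constraint values and multipliers, it recovers primal solutions at a cost governed by the number of nearly active constraints.

KEY WORDS: Nonsmooth minimization, oracle complexity, active constraints, ergodic lower bounds, Lagrangean relaxation, centre of gravity method

## 1 INTRODUCTION

Larsson, Patriksson and Strömberg (1998) showed that averages of subgradients yield convergent lower bounds and, under non-degeneracy, finitely identify the active constraints. Their results are asymptotic. They close by asking about ergodic sequences in more efficient schemes, and about their use for acceleration.

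The purpose of identification is to replace a large program by a small one. We therefore ask whether a program with many active bounds can be solved about as cheaply as if those bounds were known in advance. Identifying first and optimizing afterwards does not settle the question, since a variable may have an arbitrarily small positive optimal value. We show that the answer is yes when the multipliers are large enough, and we determine, up to logarithmic factors, the worst-case price of smaller multipliers.

## 2 BACKGROUND AND BASIC CONCEPTS

Let $n\ge2$, and let $X$ be a nonempty, closed and convex subset of a bounded box $[l,u]\subset\Re^n$ with $l<u$. Let $R>0$ bound the $\ell_1$-diameter of $X$. We study the program

$$\text{[P]}\qquad f^*=\min_{x\in X}f(x),$$

with solution set $X^*$. The convex function $f$ is given by an oracle. At $x\in X$ it returns $f(x)$ and a conditional subgradient $\gamma(x)$ satisfying

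$$f(y)\ge f(x)+\gamma(x)^\top(y-x)\quad\forall y\in X,\qquad \|\gamma(x)\|_\infty\le L.$$

A method knows $X,l,u,L,R$ and may perform any exact computation between calls. Logarithms are natural, and all constants in $O(\cdot)$ are absolute.

After calls at $x^1,\dots,x^N$, any convexity weights $\lambda$ define an *averaged affine underestimate*

$$f_\lambda(x)=\sum_{s=1}^N\lambda_s\big(f(x^s)+\gamma(x^s)^\top(x-x^s)\big).\tag{1}$$

Thus $\min_Xf_\lambda\le f^*$. Larsson et al. (1998) take weights proportional to the step lengths. We choose them freely, as in the accuracy certificates of Nemirovski et al. (2010).

For an index set $S$, write $\|x\|_{-S}=\sum_{i\notin S}|x_i|$. The word "core" below is borrowed from Balas and Zemel (1980).

**Definition 2.1.** Let $0\le k\le n$ and $0<\delta\le L$. The program [P] has a *$(k,\delta)$-core* if there are a vertex $c^*$ of the box and a set $S$ with $|S|\le k$ such that
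$$f(x)\ge f^*+\delta\|x-c^*\|_{-S}\qquad\forall x\in X.$$

**Proposition 2.2 (Multipliers give cores).** *Let $X=X_0\cap[l,u]$ with $X_0$ closed and convex, and let $x^*\in X^*$. Suppose that $g+\nu=\mu^l-\mu^u$, where $g$ is a subgradient at $x^*$, $\nu$ is normal to $X_0$ at $x^*$, and $\mu^l,\mu^u\ge0$ are complementary to the lower and upper bounds. Then, for every $\delta\in(0,L]$,* [P] *has a $(k,\delta)$-core with $k=|\{i:\mu^l_i+\mu^u_i<\delta\}|$.*

*Proof.* For $x\in X$ we have $f(x)-f^*\ge(g+\nu)^\top(x-x^*)=\sum_i(\mu_i^l+\mu_i^u)|x_i-x_i^*|$. Further, $x_i^*$ is at a bound whenever its coefficient is positive. ∎

Our analysis uses a quantity which is defined without any non-degeneracy.

**Definition 2.3.** For $\varepsilon>0$, the *effective dimension* $m_\varepsilon$ is the least integer $m\ge1$ for which there are a vertex $c^*$ of the box and a set $S$ with $|S|\le m$ such that
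$$\|x-c^*\|_{-S}\le\sqrt m\,\varepsilon/L\qquad\text{for all }x\in X\text{ with }f(x)\le f^*+\varepsilon.$$

Always $m_\varepsilon\le n$. On the unit simplex in $[0,1]^n$, also $m_\varepsilon\le\lceil(L/\varepsilon)^2\rceil$. A $(k,\delta)$-core gives

$$m_\varepsilon\le\max\{k,\lceil(L/\delta)^2\rceil\}\qquad\forall\varepsilon>0.\tag{2}$$

**Lemma 2.4.** *Let $m,S,c^*$ be as in Def. 2.3, and let $h\ge\varepsilon$. Every $x\in X$ with $f(x)\le f^*+h$ satisfies $\|x-c^*\|_{-S}\le3\sqrt m\,h/L$.*

*Proof.* Let $x^*\in X^*$. Both $x^*$ and $x^*+(\varepsilon/h)(x-x^*)$ are $\varepsilon$-optimal, so $\|x-x^*\|_{-S}\le2\sqrt m\,h/L$. Add $\|x^*-c^*\|_{-S}\le\sqrt m\,h/L$. ∎

Two classical bounds apply to [P]. Mirror descent needs $O((LR/\varepsilon)^2\log n)$ calls (Nemirovski and Yudin, 1983). The centre of gravity method needs $O(n\log(LR/\varepsilon))$ calls (Levin, 1965; Newman, 1965). Obozov and Gasnikov (2026) treat the transition between the two regimes in the Euclidean norm, and Bullins et al. (2026) treat mixed norms. These bounds do not use the activity of constraints.

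For identification results, see Burke and Moré (1988), Lee and Wright (2012), and, for degenerate primal-dual problems, Díaz et al. (2026). The closest complexity results are of two kinds.

- Garber (2020) and Garber and Wolf (2021) obtain Frank–Wolfe rates governed by the dimension of the optimal face. They assume smoothness and quadratic growth besides strict complementarity.
- Ding and Wang (2023) minimize functions that are sharp in the $\ell_1$-norm with $O((L/\delta)^2\log n)$ calls per halving of the error. This corresponds to $k=0$, where their logarithmic factor is better than ours.

For $k>0$, Def. 2.1 permits arbitrarily bad conditioning, and we know of no earlier linear rate for this class that is polylogarithmic in $n$. The choice of norm matters: if $X=[l,u]$, a core forces the Euclidean Lipschitz constant $L_2$ to satisfy $(L_2/\delta)^2\ge n-k$.

Our central result (Thm. 3.11) is that $O(m_\varepsilon\log^4n\log(LR/\varepsilon))$ calls suffice. By (2), the two difficulties $k$ and $(L/\delta)^2$ enter additively. Sec. 3 proves this result, Sec. 4 derives finite identification, and Sec. 5 treats Lagrangean relaxation. Sec. 6 gives lower bounds, and Sec. 7 states what remains open.

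## 3 MAIN THEORETICAL RESULTS

### 3.1 Preliminaries

We use three known facts about log-concavity.

**Proposition 3.1.**

*(a) Marginals of log-concave functions are log-concave. Log-concavity of a distribution is preserved by linear maps and by conditioning on a convex set of positive probability* (Prékopa, 1973).

*(b) A real random variable with a log-concave density and mean zero is nonpositive with probability in $[1/e,1-1/e]$* (Grünbaum, 1960; Lovász and Vempala, 2007).

*(c) Let $q$ have a density proportional to $F(q)e^{-\|q\|_2^2/2}$, with $F$ bounded and log-concave. Then $\operatorname{Var}\psi(q)\le\mathbb E\|\nabla\psi(q)\|_2^2$ for every polynomial $\psi$* (Brascamp and Lieb, 1976).

### 3.2 A centre of gravity rule with estimated variances

We first show how to locate a point $w+v$, where $w$ lies in a low-dimensional convex set and $v$ is small in the $\ell_1$-norm. Nesting mirror descent inside a cutting plane method would multiply their costs. Instead, we represent $v$ by a Gaussian vector whose variances are re-estimated after each cut.

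Applying Prop. 3.1(b) to posterior distributions is a known idea (e.g., Gilad-Bachrach et al., 2004). So is the estimation of prior variances by marginal likelihood (Tipping, 2001). The new point is that an entropy penalty makes this estimation convex and lets every cut make progress.

Fix a nonempty, compact and convex set $Q\subset\Re^n$, an integer $T\ge2$, and a margin $\sigma>0$. Let $\pi$ be the uniform probability on $Q$ within its affine hull, and put
$$\Lambda=3+2\log(nT).$$
For $t=1,\dots,T$, the rule proposes a point $z^t$ and receives a vector $b^t$ with $\|b^t\|_\infty\le1$. We scale the space so that $\sigma=\sqrt{2\Lambda}$.

For $d\in\Re_+^n$, let $\mathbb P_d$ be the law of the independent vectors
$$w\sim\pi,\qquad \xi\sim N(0,\operatorname{diag}d),\qquad\zeta\sim N(0,I_T).$$
Define the events
$$E_t=\{(b^s)^\top(w+\xi-z^s)+\zeta_s\le0,\ s=1,\dots,t\},$$
where $E_0$ is the sure event. Let
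$$D(d,d')=\sum_i\big(d_i\log(d_i/d_i')-d_i+d_i'\big),\qquad d_i^0=\frac1{nT}.$$

**Definition 3.2.** Put $\Psi_t(d)=-\log\mathbb P_d(E_t)+T\,D(d,d^0)$. The *centring rule* is
$$d^t=\arg\min_{d\ge0}\Psi_t(d),\qquad z^{t+1}=\mathbb E_{d^t}[\,w+\xi\mid E_t\,].$$

The rule is deterministic, and $z^{t+1}$ depends only on $b^1,\dots,b^t$. For the analysis, fix the entire sequence $b^1,\dots,b^T$. Let $\beta_i=(b_i^1,\dots,b_i^T)^\top$, and put
$$C=C(d)=I_T+\sum_id_i\beta_i\beta_i^\top,\qquad a_i=C^{-1/2}\beta_i.$$
Then

$$\|a_i\|_2^2\le T,\qquad\sum_id_ia_ia_i^\top=I_T-C^{-1}\preceq I_T.\tag{3}$$

The vector $y$ with entries $y_s=(b^s)^\top\xi+\zeta_s$ has law $N(0,C)$. Hence

$$\mathbb P_d(E_t)=\frac{\text{const}}{\sqrt{\det C}}\int_{\Re^T}F_t(y)\,e^{-y^\top C^{-1}y/2}\,dy,\tag{4}$$

where $F_t(y)=\pi\{w:(b^s)^\top(w-z^s)+y_s\le0,\ s\le t\}$ is log-concave by Prop. 3.1(a).

**Lemma 3.3.** *The minimizer $d^t$ exists, is unique, and has positive entries. For all $d\ge0$ and $d'>0$,*

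$$\Psi_t(d)\ge\Psi_t(d')+\nabla\Psi_t(d')^\top(d-d')+\tfrac T2D(d,d').\tag{5}$$

*Proof.* The function $y^\top C(d)^{-1}y=\sup_p\{2p^\top y-p^\top C(d)p\}$ is jointly convex in $(y,d)$. By Prop. 3.1(a), the integral in (4) is therefore log-concave in $d$.

At $d>0$, the second derivative of $-\log\det C$ in a direction $h$ is
$$\sum_{i,j}h_ih_j(a_i^\top a_j)^2\le\sum_i\frac{h_i^2}{d_i}\sum_jd_j(a_i^\top a_j)^2\le T\sum_i\frac{h_i^2}{d_i}.$$
Here we used $2h_ih_j\le h_i^2d_j/d_i+h_j^2d_i/d_j$, and then (3). The second derivative of $D(\cdot,d^0)$ in this direction is $\sum_ih_i^2/d_i$. Thus $\Psi_t-\frac T2D(\cdot,d^0)$ is convex, which gives (5) and uniqueness.

A minimizer exists since $\Psi_t$ is continuous and $\Psi_t\ge TD(\cdot,d^0)$. Its entries are positive because (4) is positive and smooth up to the boundary, while $\partial D/\partial d_i\to-\infty$ as $d_i\downarrow0$. ∎

Let $\Phi_t=\Psi_t(d^t)$. This sequence is nondecreasing, and $\Phi_0=0$.

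**Lemma 3.4 (Progress of one cut).** *If $t<T$ and $\Phi_t\le T$, then $\Phi_{t+1}\ge\Phi_t+1/(80\Lambda)$.*

*Proof.* Evaluate $C$, $a_i$, and all probabilities at $d^t$. Put $q=C^{-1/2}y$, and let $\mathbb E_s$ denote expectation conditional on $E_s$. Differentiating (4) gives, for $s\in\{t,t+1\}$,

$$\partial_i\Psi_s(d^t)=\tfrac12\|a_i\|_2^2-\tfrac12\mathbb E_s(a_i^\top q)^2+T\log(d_i^t/d_i^0).\tag{6}$$

We have $D(d^t,d^0)\le1$. This implies $d_i^t<e$, since otherwise the $i$th term of $D$ would be at least $e\log(nT)>1$. As (6) vanishes for $s=t$, it follows that

$$\mathbb E_t(a_i^\top q)^2\le T+2T(1+\log(nT))=T\Lambda.\tag{7}$$

Conditional on $E_t$, the variable $(b^{t+1})^\top(w+\xi-z^{t+1})+\zeta_{t+1}$ has mean zero and a log-concave density. Prop. 3.1(b) gives $p:=\mathbb P(E_{t+1}\mid E_t)\in[1/e,1-1/e]$. Therefore

$$\Psi_{t+1}(d^t)=\Phi_t-\log p\ge\Phi_t+0.45.\tag{8}$$

We next bound the gradient $g=\nabla\Psi_{t+1}(d^t)$. Let $\chi=\mathbf 1_{E_{t+1}}/p-1$. Then $\mathbb E_t\chi=0$, $|\chi|\le2$, and $\mathbb E_t\chi^2=1/p-1\le2$. Subtracting the two instances of (6) and using (7) gives
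$$g_i=-\tfrac12\mathbb E_t[\chi\,(a_i^\top q)^2],\qquad|g_i|\le T\Lambda.$$
Put $G=\sum_id_i^tg_i^2$ and $\psi(q)=\sum_id_i^tg_i(a_i^\top q)^2$. Then $G=-\frac12\mathbb E_t[\chi\psi]$, so $G^2\le\frac12\operatorname{Var}_t\psi$ by the Cauchy–Schwarz inequality.

Given $E_t$, the density of $q$ is proportional to $F_t(C^{1/2}q)e^{-\|q\|_2^2/2}$. Prop. 3.1(c), (3), and (7) yield
$$\operatorname{Var}_t\psi\le4\,\mathbb E_t\Big\|\sum_id_i^tg_i(a_i^\top q)a_i\Big\|_2^2\le4\sum_id_i^tg_i^2\,\mathbb E_t(a_i^\top q)^2\le4T\Lambda G.$$
Hence $G\le2T\Lambda$.

By (5), (8), and $\Psi_{t+1}\ge\Psi_t$, every $d\ge0$ satisfies both
$$\Psi_{t+1}(d)\ge\Phi_t+0.45+g^\top(d-d^t)+\tfrac T2D(d,d^t)$$
and
$$\Psi_{t+1}(d)\ge\Phi_t+\tfrac T2D(d,d^t).$$
Combine these with the weights $s=1/(20\Lambda)$ and $1-s$. Put $\alpha_i=2sg_i/T$, so that $|\alpha_i|\le0.1$. The combined right-hand side is minimized at $d_i=d_i^te^{-\alpha_i}$. Since $e^{-\alpha}-1+\alpha\le\alpha^2$ for $|\alpha|\le1$,
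$$\Phi_{t+1}-\Phi_t\ge0.45s-\frac T2\sum_id_i^t(e^{-\alpha_i}-1+\alpha_i)\ge0.45s-4s^2\Lambda=\frac1{80\Lambda}.\qquad∎$$

**Theorem 3.5 (Volume reduction under every small translation).** *Let the centring rule receive any vectors $b^1,\dots,b^T$ with $\|b^t\|_\infty\le1$. Then, for every $v\in\Re^n$,*
$$\pi\{w:(b^t)^\top(w+v-z^t)\le-\sigma,\ t=1,\dots,T\}\le2\exp\Big(\Lambda\sqrt{2T}\,\frac{\|v\|_1}{\sigma}-\frac T{80\Lambda}\Big).$$

*Proof.* The statement is invariant under scaling, so we retain $\sigma=\sqrt{2\Lambda}$. Let $Q_v$ be the set on the left, and put $\Theta=\sqrt{T\Lambda}$. The first term of the exponent is then $\Theta\|v\|_1$. We may assume $\|v\|_1\le\Theta/2$, since otherwise the right-hand side exceeds one.

Take $d_i=d_i^0+|v_i|/\Theta$. Then $\sum_id_i\le1$ and $\sum_iv_i^2/d_i\le\Theta\|v\|_1$. Moreover,
$$T\,D(d,d^0)\le T\sum_i(d_i-d_i^0)\log(nT)\le\Theta\|v\|_1/2.$$
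Consider the symmetric set $A=\{(\xi,\zeta):|(b^t)^\top\xi+\zeta_t|\le\sigma\ \forall t\}$. Each of these $T$ Gaussian variables has variance at most 2, so $\mathbb P_d(A)\ge1-2Te^{-\Lambda/2}\ge1/2$. Translation and symmetry give
$$\mathbb P_d\big((\xi-v,\zeta)\in A\big)=e^{-\sum_iv_i^2/(2d_i)}\,\mathbb E_d\Big[\mathbf 1_A\cosh\Big(\sum_i\frac{v_i\xi_i}{d_i}\Big)\Big]\ge\tfrac12e^{-\Theta\|v\|_1/2}.$$
If $w\in Q_v$ and $(\xi-v,\zeta)\in A$, then $E_T$ occurs. Thus
$$\Phi_T\le\Psi_T(d)\le-\log\pi(Q_v)+\log2+\Theta\|v\|_1.$$
Finally, $\Phi_T\ge T/(80\Lambda)$: either some $\Phi_t$ exceeds $T$, or Le. 3.4 applies at every step. ∎

### 3.3 The method

Divide $f$ by $L$, so that $L=1$. Start with one oracle call at any point of $X$. At any time, let $\hat x$ be the best point called, and put
$$\overline f=f(\hat x),\qquad\check f(x)=\max_s\{f(x^s)+\gamma(x^s)^\top(x-x^s)\},\qquad\underline f=\min_X\check f.$$
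The *gap* $\overline f-\underline f$ never increases. The compact and convex set
$$U=\{x\in X:\check f(x)\le\overline f\}$$
never grows, and it contains $\hat x$ and $X^*$.

The method maintains a working set $W$ of variables and a certified bound on the variation of the others over $U$. This resembles safe screening (El Ghaoui et al., 2012), except that variables are confined rather than eliminated. We write $U_W$ for the projection of $U$ onto $\Re^W$, and $B_W$ for the unit $\ell_1$-ball there.

**Definition 3.6.** The method makes *passes* with $K=1,2,4,\dots$, keeping all oracle answers. A pass starts with $\rho=R/4$ and $\omega=(1,\dots,1)$. It repeats the following *phase*.

1. Fix $W=\{i:\omega_i\le1/2\}$ and $\eta=\rho/(400\sqrt K)$.
2. While $\overline f-\underline f>3\eta$, make a *bounding run*.
3. Let $c$ be a vertex of the box that is coordinatewise nearest to $\hat x$. Put $\tau_i(x)=|x_i-c_i|$, which is affine on the box. While $\max_{x\in U}\omega^\top\tau(x)>\rho/2$, make a *screening run*.
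4. If $\sum_i(1-\omega_i)>2K$, terminate the pass. Otherwise, halve $\rho$.

The weights $\omega_i$ will only decrease within a pass, and they stay in $[0,1]$. A pass is therefore terminated only if $2K<n$, so $K\le n$ always holds. Let $T=T(K)$ be the least integer $T\ge2$ with

$$\frac T{80\Lambda}\ge3200\,\Lambda\sqrt{2KT}+4K\log(4000\sqrt K)+K+1.\tag{9}$$

Since $K\le n$, we have $T(K)=O(K\log^4n)$.

**Definition 3.7.** A *run* applies the centring rule with $T=T(K)$, $\sigma=\eta/2$, and
$$Q=\{w:\ w_W\in U_W+\rho B_W,\ \ w_i=\hat x_i\ \ \forall i\notin W\},$$
where $U$ and $\hat x$ are taken at the start of the run. Given $z^t$, let $x$ be an $\ell_1$-nearest point of $X$. If $\|x-z^t\|_1\le\eta$, call the oracle at $x$. Then choose $b^t$ as follows.

(a) If no call was made, use separation to find $b^t$ with $\|b^t\|_\infty\le1$ and $(b^t)^\top(y-z^t)\le-\eta$ for all $y\in X$.

(b) If a call was made, and either the run is a bounding run or $f(x)\ge\overline f+2\eta$, let $b^t=\gamma(x)$.

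(c) Otherwise, replace $\omega$ by $\max\{0,\omega-s\tau(x)\}$, where $s\ge0$ is the least number for which the new weights satisfy $\omega^\top\tau(x)\le\rho/4$. Let $b_i^t=-\omega_i$ if $c_i=l_i$, and $b_i^t=\omega_i$ if $c_i=u_i$.

The following properties hold throughout every phase:

$$|W|\le4K,\qquad\|x-y\|_{-W}\le4\rho\quad\forall x,y\in U.\tag{10}$$

In the first phase of a pass, $W=\emptyset$ and $4\rho=R$. For the later ones, let $W'=\{i:\omega_i\le1/2\}$ at the end of Step 3. The exit test gives

$$\|x-c\|_{-W'}\le\rho\qquad\forall x\in U.\tag{11}$$

If the pass continues, then also $|W'|\le2\sum_i(1-\omega_i)\le4K$. This gives (10) for $W'$ and $\rho/2$.

### 3.4 Linear convergence of the bounds

We count runs by means of
$$V=\log\frac{\operatorname{vol}(U_W+\rho B_W)}{\operatorname{vol}(\rho B_W)}\ge0.$$
Volumes are taken in $\Re^W$ and equal one if $W=\emptyset$. Within a phase, $V$ does not increase.

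**Lemma 3.8.** *If the condition of the current while loop still holds after a run, then that run has decreased $V$ by at least $K$.*

*Proof.* Let $U',V'$ and $\check f,\overline f,\omega$ denote the values at the end of the run. Let $\hat x^0$ be the best point at its start. By assumption there is a $y\in U'$ with $\check f(y)<\overline f-3\eta$ in a bounding run, or with $\omega^\top\tau(y)>\rho/2$ in a screening run.

Put $\theta=\eta/(10\rho)=1/(4000\sqrt K)$. For any $x'\in U'$, let $y'=(1-\theta)y+\theta x'\in U'$. We claim that

$$(b^t)^\top(y'-z^t)\le-\eta,\qquad t=1,\dots,T.\tag{12}$$

In case (a) this is immediate. In the other cases it suffices to prove $(b^t)^\top(y'-x)\le-2\eta$, where $x$ is the point called.

In case (b), we have $(b^t)^\top(y'-x)\le\check f(y')-f(x)$. In a bounding run, $\check f(y')\le\overline f-3(1-\theta)\eta\le f(x)-2\eta$. In a screening run, $\check f(y')\le\overline f\le f(x)-2\eta$.

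In case (c), let $\omega^t\ge\omega$ be the weights that define $b^t$. Since $\tau$ is affine and nonnegative on $X$,
$$(b^t)^\top(y'-x)=(\omega^t)^\top\tau(x)-(\omega^t)^\top\tau(y')\le\rho/4-(1-\theta)\rho/2\le-2\eta.$$
This proves (12).

Let $v$ vanish on $W$ and equal $y-\hat x^0$ elsewhere. By (10), $\|v\|_1/\sigma\le3200\sqrt K$. Let $Q'\subseteq Q$ consist of the points $w$ that agree with $\hat x^0$ outside $W$ and satisfy
$$w_W\in(1-\theta)y_W+\theta(U_W'+\rho B_W).$$
For each such $w$, the corresponding $y'$ satisfies $\|w+v-y'\|_1\le\theta\rho+4\theta\rho=\eta/2$. By (12), $(b^t)^\top(w+v-z^t)\le-\sigma$ for all $t$.

Now $\pi(Q')=\theta^{|W|}e^{V'-V}$. Thm. 3.5, (9), and $|W|\le4K$ give $V'-V\le-K$. ∎

**Lemma 3.9.** *Every phase is finite, and the first $J$ phases of a pass contain at most $15J$ runs.*

*Proof.* Finiteness follows from Le. 3.8. We bound the increase of $V$ between two phases.

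Choose a maximal subset of $U_W$ whose points have mutual $\ell_1$-distances greater than $\rho$. The balls of radius $\rho/2$ around them are disjoint and lie in $U_W+\rho B_W$. Hence there are at most $2^{|W|}e^V$ such points. Lift them to points of $U$. By (10), the balls of radius $5\rho$ around the lifted points cover $U$.

The same number of balls of radius $11\rho/2$ therefore covers $U_{W'}+(\rho/2)B_{W'}$. Thus the next phase starts with a value of at most
$$V+|W|\log2+|W'|\log11\le V+13K.$$
A pass starts with $V=0$. By Le. 3.8, at most $13J$ runs in its first $J$ phases fail to end their loop. At most $2J$ runs end a loop. ∎

The structure of the program is used only in the next lemma. Its proof charges all weight lost outside $S$ to weight lost inside $S$.

**Lemma 3.10.** *Let $|S|\le K$, and let $c^*$ be a vertex of the box. Suppose that, for the value of $\eta$ in each of the first $J$ phases of a pass,*
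$$x\in X,\quad f(x)\le f^*+5\eta\quad\Longrightarrow\quad\|x-c^*\|_{-S}\le15\sqrt K\,\eta.$$
*Then the pass is not terminated in these phases.*

*Proof.* During Step 3 we have $\overline f\le f^*+3\eta$. The point $\hat x$ that defines $c$ satisfies $|c_i-c_i^*|\le2|\hat x_i-c_i^*|$, so $\|c-c^*\|_{-S}\le30\sqrt K\eta$. In case (c) we have $f(x)<f^*+5\eta$. Therefore
$$\sum_{i\notin S}\tau_i(x)\le45\sqrt K\,\eta\le\rho/8.$$
Consider an update with $s>0$. The new weights $\omega'$ satisfy $(\omega')^\top\tau(x)=\rho/4$. The weight lost outside $S$ is at most $s\rho/8$. The weight lost inside $S$ is at least
$$s\sum_{i\in S:\,\omega_i'>0}\tau_i(x)\ge s\sum_{i\in S}\omega_i'\tau_i(x)\ge s\rho/8.$$
Summing over the updates gives $\sum_i(1-\omega_i)\le2\sum_{i\in S}(1-\omega_i)\le2K$. ∎

**Theorem 3.11 (Complexity in the effective dimension).** *Apply the method to any program* [P] *as in Sec. 2. For every $\varepsilon\in(0,LR/2]$, after*
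$$O\big(m_\varepsilon\,\log^4n\,\log(LR/\varepsilon)\big)$$
*oracle calls it has a point $\hat x\in X$ and an averaged affine underestimate (1) with*
$$f(\hat x)-\varepsilon\le\min_Xf_\lambda\le f^*.$$
*If* [P] *has a $(k,\delta)$-core, then $m_\varepsilon$ may be replaced by $\min\{n,k+(L/\delta)^2\}$. The method uses none of $\varepsilon,m_\varepsilon,k,\delta$.*

*Proof.* Let $L=1$ and $J=\lceil\log_2(R/\varepsilon)\rceil$. Follow the method until the gap is at most $\varepsilon$. In phase $J$ of any pass we have $3\eta\le\rho\le\varepsilon$. During this time, each pass thus has at most $J$ phases.

Any phase completed while the gap exceeds $\varepsilon$ has $3\eta>\varepsilon$. If $K\ge m_\varepsilon$, then Le. 2.4 with $h=5\eta$ verifies the hypothesis of Le. 3.10, so the pass is not terminated. All passes considered therefore have $K<2m_\varepsilon$. By Le. 3.9, the number of calls is at most
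$$1+15J\sum_{K=1,2,4,\dots;\ K<2m_\varepsilon}T(K)=O(Jm_\varepsilon\log^4n),$$
where the sum is over the passes made.

By the minimax theorem, $\max_\lambda\min_Xf_\lambda=\underline f$, and maximizing weights are found without further calls. The claim about cores follows from (2) and $m_\varepsilon\le n$. ∎

## 4 FINITENESS RESULTS

At the end of a phase that does not terminate its pass, the method exhibits the face
$$\mathcal F=\{x\in[l,u]:x_i=c_i\ \ \forall i\notin W'\}.$$
By (11), every optimal solution lies within $\ell_1$-distance $\rho$ of $\mathcal F$, where $\rho$ is the radius of that phase. This guarantee requires no core.

**Theorem 4.1 (Finite identification).** *Let* [P] *have a $(k,\delta)$-core, and put $m=\max\{k,\lceil(L/\delta)^2\rceil\}$. Every exhibited face has dimension less than $8m$. After finitely many phases, the face is constant and contains $X^*$.*

*Proof.* For $K\ge m$, Def. 2.1 verifies the hypothesis of Le. 3.10 for every $\eta$. Hence $K<2m$ in all passes, and $|W'|\le4K<8m$.

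In the last pass the sets $W'$ are nested and increasing, so they are eventually constant, while $\rho\to0$. For $i$ outside the final set, (11) shows that $c_i\to x_i^*$ for every $x^*\in X^*$. Since $c_i$ takes only two values, it is eventually equal to this common limit. ∎

Larsson et al. (1998, Thm. 4.7) identify the smallest face containing their limit point. They assume non-degeneracy of every accumulation point of the averaged subgradients. Our face may be larger, but a single suitable multiplier vector suffices, whether or not the method approaches it.

## 5 ERGODIC CONVERGENCE OF PRIMAL SOLUTIONS

Consider the feasible program

$$h^*=\max\{h(y):\ y\in Y,\ \ a_i(y)\le r_i,\ i=1,\dots,n\}.\tag{13}$$

Here $Y$ is a compact and convex subset of a Euclidean space, $h$ is concave, the functions $a_i$ are convex, and all are continuous. The dual function is
$$f(x)=\max_{y\in Y}\{h(y)+x^\top(r-a(y))\}.$$
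An oracle call at $x^s$ solves this subproblem. It returns a solution $y^s$ and the subgradient $r-a(y^s)$.

**Assumption 5.1.** *Numbers $L,M>0$ are known such that $|a_i(y)-r_i|\le L$ on $Y$ for all $i$, and some $x^*\ge0$ satisfies $f(x^*)=h^*$ and $\|x^*\|_1\le M$.*

We apply the method on $X=\{x\ge0:\|x\|_1\le2M\}\subset[0,2M]^n$, with $R=4M$. As in Larsson et al. (1999), a primal solution is recovered by averaging: $\bar y=\sum_s\lambda_sy^s$.

**Corollary 5.2 (Primal recovery).** *Let Ass. 5.1 hold. Suppose that, at some optimal solution to (13), all but $k$ constraints have slack at least $\delta\in(0,L]$. For $0<\varepsilon\le2LM$, after*
$$O\big(\min\{n,k+(L/\delta)^2\}\log^4n\,\log(4LM/\varepsilon)\big)$$
*subproblems, the average $\bar y\in Y$ satisfies $h(\bar y)\ge h^*-\varepsilon$ and $a_i(\bar y)\le r_i+\varepsilon/M$ for all $i$.*

*Proof.* Let $y^*$ be that optimal solution. Then $f(x)\ge h^*+x^\top(r-a(y^*))$, so the dual has a $(k,\delta)$-core with $c^*=0$. Thm. 3.11 and convexity give
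$$h(\bar y)+x^\top(r-a(\bar y))\ge f_\lambda(x)\ge h^*-\varepsilon\qquad\forall x\in X.$$
Taking $x=0$ gives the objective bound. Next take $x=x^*+Me_i$, where $e_i$ is the $i$th unit vector. Since $h(\bar y)+(x^*)^\top(r-a(\bar y))\le f(x^*)=h^*$, we obtain $M(r_i-a_i(\bar y))\ge-\varepsilon$. ∎

For random right-hand sides, no slack has to be assumed.

**Corollary 5.3 (Random right-hand sides).** *Fix $Y,h,a$. Let the $r_i$ be independent, with densities at most $\varphi/L$, where $\varphi\ge1$. Suppose that, almost surely, (13) is feasible and Ass. 5.1 holds with fixed $L,M$. Let $\mathcal A$ be the number of constraints active at the optimal solution of least Euclidean norm. The conclusion of Cor. 5.2 is then reached after an expected number of subproblems that is*
$$O\big((\mathbb E\mathcal A+(\varphi n)^{2/3})\log^4n\,\log(4LM/\varepsilon)\big).$$

*Proof.* Let $y^*$ be the least-norm optimal solution. Let $y^{(i)}$ be the corresponding solution when constraint $i$ is deleted; it is independent of $r_i$.

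If constraint $i$ is slack at $y^*$, the two programs coincide near $y^*$. By convexity, $y^*$ is then optimal for the relaxed program and has least norm among its optimal solutions. Thus $y^*=y^{(i)}$. Consequently,
$$\mathbb P\{0<r_i-a_i(y^*)<\delta\}\le\mathbb P\{0<r_i-a_i(y^{(i)})<\delta\}\le\varphi\delta/L.$$
Apply Cor. 5.2 with $\delta=L(\varphi n)^{-1/3}$, and take expectations. ∎

The exponent $2/3$ relies on the additivity in Thm. 3.11. With the product $k(L/\delta)^2$ in its place, this argument would give nothing below $n$.

## 6 LOWER COMPLEXITY BOUNDS

We count the point returned by a method as one of its calls. Three known results are used.

(i) Minimizing convex functions on $[0,a]^k$, with subgradients of $\ell_1$-norm at most $L$, requires $\Omega(k\log(La/\varepsilon))$ calls when $\varepsilon/(La)$ is below an absolute constant (Nemirovski and Yudin, 1983; Braun et al., 2017).

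(ii) There is a constant $\kappa_1>0$ such that, for every $m$, some $m\times2m$ matrix $H$ with entries $\pm1$ satisfies $\|H^\top\lambda\|_1\ge2\kappa_1m\|\lambda\|_2$ for all $\lambda$ (Litvak et al., 2005).

(iii) There is a constant $\kappa_2$ with the following property. For any $m\times N$ matrix $H$ with entries in $[-1,1]$ and any $y\in[-1,1]^N$, some $c\in\{-1,1\}^N$ satisfies $\|H(c-y)\|_\infty\le\kappa_2\sqrt m$ (Spencer, 1985; Lovász et al., 1986).

**Theorem 6.1 (Both terms are necessary).** *There is an absolute constant $\kappa>0$ with the following property. Let $0\le k\le n$, $0<\delta\le L$, and $0<\varepsilon\le\kappa LR/n$. Suppose that a deterministic method returns an $\varepsilon$-optimal solution for every program* [P] *with the parameters $n,L,R$ and a $(k,\delta)$-core. In the worst case it makes at least*
$$\kappa\Big(k\log\frac{LR}{n\varepsilon}+\min\{n,(L/\delta)^2\}\Big)$$
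*oracle calls.*

*Proof.* It suffices to prove the two terms separately. For the first, apply (i) on $X=[0,R/n]^k\times\{0\}^{n-k}\subseteq[0,R/n]^n$. Every program on this set has a $(k,\delta)$-core.

For the second, let $L=1$, and fix an even integer $A\ge\max\{2,2\kappa_2/\kappa_1\}$. Put
$$m=\big\lfloor\min\{n/A,\ (\kappa_1/(8\delta))^2\}\big\rfloor,\qquad N=Am.$$
We show that more than $m$ calls are needed, and may assume $m\ge1$. Repeating the columns in (ii) gives an $m\times N$ sign matrix $H$ with $\|H^\top\lambda\|_1\ge\kappa_1N\|\lambda\|_2$. By scaling, take $R=2N$ and $X=[-1,1]^N$, with the other $n-N$ variables fixed at bounds.

We use the classical resisting oracle. At the $t$th call $x^t$, where $t\le m$, choose an unused row of $H$ whose product with $x^t$ is largest in absolute value. Let $p^t$ be this row, signed so that $(p^t)^\top x^t\ge0$. Return $\max_{s\le t}(p^s)^\top x^t$ and the first maximizing $p^s$. If the method stops early, complete the list arbitrarily. All values returned are nonnegative, and all answers are valid for
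$$f_0(x)=\max_{t\le m}(p^t)^\top x.$$

By the minimax theorem, with $\lambda$ ranging over convexity weights,
$$\min_Xf_0=-\min_\lambda\Big\|\sum_t\lambda_tp^t\Big\|_1\le-\kappa_1N/\sqrt m.$$
By (iii) and the choice of $A$, some vertex $c^*$ satisfies $f_0(c^*)\le-\Delta$, where $\Delta=\kappa_1N/(2\sqrt m)$. Define
$$f(x)=\max\{f_0(x),\ -\Delta+\delta\|x-c^*\|_1\}.$$
The second piece is affine on $X$, with slopes of size $\delta\le1$. It is at most $-\Delta+2\delta N\le-\Delta/2$, so all answers remain valid for $f$.

This program has $f^*=-\Delta$ and a $(0,\delta)$-core. Each of the first $m$ calls has error at least $\Delta=\kappa_1R/(4\sqrt m)$, which exceeds $\varepsilon$ when $\kappa<\kappa_1/4$. ∎

In this range of $\varepsilon$, Thms. 3.11 and 6.1 determine the deterministic complexity as $\min\{n,k+(L/\delta)^2\}$, up to factors polylogarithmic in $n$ and $LR/\varepsilon$. If also $k\ge(L/\delta)^2$ and $\varepsilon\le LR/n^2$, they agree within $O(\log^4n)$. In that case, being told the active bounds would save at most this factor in the worst case.

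## 7 CONCLUSIONS AND FURTHER RESEARCH

For convex programs within a box, the dimension in the cutting plane bound can be replaced by the effective dimension, at the cost of a factor $O(\log^4n)$. The averaged underestimate still provides a termination criterion and, in Lagrangean relaxation, a primal solution.

The results concern oracle calls only. The constants are large, and the centring rule uses exact integrals, so an efficient implementation remains to be developed. The term $(L/\delta)^2$ was shown to be necessary on a cube. We do not know whether it is necessary for the Lagrangean duals of Sec. 5 when $k$ is much smaller than $(L/\delta)^2$. The extension from bounds to general linear inequalities also remains open.
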